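# HOW MANY CONVEX PROGRAMS DOES IT TAKE TO APPROACH MIMO CAPACITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how often convex data detection must be applied to approach the capacity of a large multiple-input multiple-output (MIMO) channel with i.i.d. complex Gaussian entries. The code spans the antennas in one channel use and does not depend on the channel, but is otherwise arbitrary. The receiver accesses the channel matrix and the received vector only through $K$ least-squares programs with convex penalties, and it must tolerate a subexponentially small solver error. Each penalty may be non-separable and may depend on the earlier solutions in any way. The number $K$ stays fixed as the dimensions grow.

At any fixed positive antenna ratio, and uniformly in the SNR, we prove that a gap of $\gamma\le1$ nats per receive antenna takes
$$\log^*(1/\eta)+\Theta\big((1-\eta)^2/\gamma\big)+O(1)$$
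programs, where $\eta$ is the multiuser efficiency of the linear MMSE filter. When there are no more receive than transmit antennas, we also show that the best rate with $K$ programs is $\log\mathrm{SNR}-\log^{(K+1)}\mathrm{SNR}-1+o(1)$ at high SNR. Linear filters with successive cancellation attain both laws.

## 1. INTRODUCTION

Suppose that a message is encoded in $x_0\in\mathbb C^n$ and must be decoded from $y=Ax_0+z\in\mathbb C^m$, where $A$ is a Gaussian channel matrix and $z$ is noise. A convex detector minimizes the squared residual over a convex relaxation of the signal set and then rounds the minimizer. The error rate of this method is known precisely for BPSK [2]. Abbasi, Salehi and Hassibi [1] treated complex constellations and showed how the choice of relaxation determines the loss against an ideal detector. A regularized version is analyzed in [3].

These results evaluate a given design. They lead to the question of what convex detection can achieve when the constellation, the code and the relaxation are all chosen as well as possible. A practical receiver may also run its detector several times, each time using what its decoder has learned. We ask how many runs are needed to come close to capacity.

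Several upper bounds are known. Capacity is approached, as the number of stages grows, by successive cancellation [4], by approximate message passing (AMP) with matched codes [5], and by iterative decoders for sparse regression codes [6, 7].

The known lower bounds concern other questions or other receivers. Celentano and Montanari [8] bound the estimation error of one program with a symmetric convex penalty, and [9] treats separable penalties under rotationally invariant designs. The estimation error of first-order methods under an i.i.d. prior is bounded in [10]. These results do not cover coded signals. In coding theory, Khandekar and McEliece [11] conjectured that iterative decoding needs a number of iterations inversely proportional to the gap to capacity. This was proved for certain graph ensembles on the erasure channel in [12]. Bounds for general local message passing appear in [13].

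Our contribution is a converse that holds for every code and every adaptive choice of convex penalties, in the model of Section 2. It gives an inverse-gap law together with an additive $\log^*$ term, and classical successive cancellation matches both. The proof has two ingredients. The first is a comparison lemma which replaces $K$ adaptive programs on the complex channel by $K$ observations of $x_0$ in white noise. The second converts each program into an estimator that works at every lower SNR.

Some of the ideas have antecedents. Successive queries are orthogonalized in [6]. The Kac–Rice method is applied to convex risk minimization in [14]. Our last step is a change-of-measure version of the I-MMSE relation [15], whose area interpretation underlies [5].

## 2. PROBLEM SETUP

**Notations** Logarithms are natural. We write $\log^{(k)}$ for the $k$-fold logarithm, and $\log^*x$ for the least $k\ge0$ with $\log^{(k)}x\le1$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Convexity and subgradients refer to $\mathbb C^n$ viewed as $\mathbb R^{2n}$. A *standard* Gaussian vector or matrix has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. All maps are assumed measurable.

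**Setup** The codeword $x_0$ is uniform on a codebook $\mathcal C\subset\{x\in\mathbb C^n:|x|^2\le m\rho\}$, where $\rho>0$ is the SNR. The channel is
$$y=Ax_0+z,\tag{1}$$
where $A$ has i.i.d. $\mathcal N_{\mathbb C}(0,1/m)$ entries, $z$ is standard, and $x_0,A,z$ are independent. We let $m\to\infty$ with $m/n\to\delta\in[0,\infty)$. If $\delta=0$ we require $\log n=o(m)$. This case includes sparse regression codes with complex Gaussian dictionaries of polynomial size.

Let $\eta\in(0,1)$ be the solution of
$$\frac1\eta-1=\frac{\rho}{1+\delta\rho\eta}.\tag{2}$$
The capacity per receive antenna is [16, 17]
$$C=\int_0^\eta\frac{\rho\,ds}{1+\delta\rho s}+\int_\eta^1\Big(\frac1s-1\Big)ds.\tag{3}$$

**Estimator** A *$K$-round convex receiver* works as follows. In round $j=1,\dots,K$ it chooses a closed proper convex function $f_j:\mathbb C^n\to\mathbb R\cup\{\infty\}$ as an arbitrary function of the earlier outputs. A solver is then called on
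$$\min_x\ \tfrac12|y-Ax|^2+f_j(x).\tag{4}$$
It outputs a solution and a certificate, namely a pair $(\tilde x_j,v_j)$ with
$$v_j\in\partial f_j(\tilde x_j),\qquad |v_j-A^*(y-A\tilde x_j)|\le\varepsilon.\tag{5}$$
The final decision is an arbitrary function of the $K$ pairs. The receiver knows the codebook and has unlimited computing power, but it has no other access to $(A,y)$.

**Assumptions** The designer picks any tolerance $\varepsilon=\varepsilon_m\in(0,1)$ with $\log(1/\varepsilon)=o(m)$, for example $e^{-\sqrt m}$. The domain of each $f_j$ lies in the ball of radius $1/\varepsilon$. The success probability is that of the worst solver obeying (5). Some convention of this kind is necessary, because a friendly solver could reveal the message through its choice among several minimizers.

**Achievable rate** Let $C_K$ be the supremum of $\liminf m^{-1}\log|\mathcal C|$ over sequences of codebooks and $K$-round convex receivers whose success probability tends to one. Define
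$$K(\gamma)=\min\{K\ge1: C-C_K\le\gamma\}.$$

### 2.1. Receivers

**Convex relaxation.** The detector of [1] has $K=1$, and $f_1$ is the indicator of the relaxed signal set. Our model also allows multidimensional constellations, outer codes, and the convex hull of the whole codebook.

**Successive cancellation.** Here $f_j$ fixes the decoded coordinates and is quadratic in the others.

**Iterative receivers.** If $f_j$ is the indicator of a point $q$, the solver returns $A^*(y-Aq)$ up to the tolerance. An AMP iteration with a bounded denoiser is therefore one round. So is a linear MMSE step whose prior means and variances come from a channel decoder.

## 3. MAIN RESULT

For $0<r\le t$ put
$$L(r,t)=\int_r^t\Big(\frac ts-1\Big)ds=t\log\frac tr-t+r.$$
Let $\Psi_k(\eta)$ be the minimum of $\sum_{j=1}^kL(t_{j-1},t_j)$ over all partitions $\eta=t_0\le\dots\le t_k=1$.

**Theorem 3.1.** *(Number of convex programs) In the model of Section 2, for every $\delta\ge0$, $\rho>0$ and $K\ge1$,*
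$$C-C_K\ \ge\ \tfrac23\,\Psi_{K+1}(\eta).\tag{6}$$
*At any rate above $C-\frac23\Psi_{K+1}(\eta)$, the success probability tends to zero. Moreover, for $0<\gamma\le1$,*
$$\frac{(1-\sqrt\eta)^2}{3\gamma}-5\ \le\ K(\gamma)-\log^*\frac1\eta\ \le\ \Big(136+\frac4\delta\Big)\frac{(1-\sqrt\eta)^2}{\gamma}+2.\tag{7}$$
*The upper bound requires $\delta>0$, and it is achieved by linear MMSE filtering with successive cancellation.*

**Remark 1.** (The two terms) The factor $(1-\sqrt\eta)^2$ lies between $(1-\eta)^2/4$ and $(1-\eta)^2$. If $\delta\le1$, equation (2) gives $\sqrt\rho\le1/\eta\le1+\rho$. A fixed gap then takes $\log^*\rho+O(1)$ programs when $0<\delta\le1$. If $\delta>1$, then $\eta\ge1-1/\delta$, and the number of programs stays bounded as $\rho\to\infty$.

**Remark 2.** (Scope) The programs (4) act on the signal space, so lifted relaxations such as the semidefinite one are not covered. No such theorem can hold for all lifts, because maximum likelihood decoding is a linear program over the convex hull of $\{(x,xx^*):x\in\mathcal C\}$. We do not treat codes that span several channel uses, and we do not determine the best constant in front of $1/\gamma$.

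### 3.1. Fixed SNR

**Corollary 3.2.** *In the model of Section 2, for every $\delta\ge0$, $\rho>0$ and $K\ge1$,*
$$\frac{4(1-\sqrt\eta)^2}{3(K+1)}\ \le\ C-C_K\ \le\ \frac{\log^2\eta}{2K}.\tag{8}$$

Thus no fixed number of convex programs achieves capacity, at any SNR or antenna ratio. As $\rho\to0$, the ratio of the two bounds tends to $3(K+1)/(2K)$.

### 3.2. High-SNR Analysis

At high SNR the best rate can be found exactly, including its constant term.

**Theorem 3.3.** *In the model of Section 2, fix $\delta\in[0,1]$ and $K\ge1$. As $\rho\to\infty$,*
$$C_K=\log\rho-\log^{(K+1)}\rho-1+o(1).\tag{9}$$
*This rate is achieved by $K$ stages of linear MMSE filtering with successive cancellation, applied to a subset of the transmit antennas.*

**Comparison to capacity.** For a square channel, $C=\log\rho-1+o(1)$. Up to $o(1)$, the best possible gap is therefore $\log\log\rho$ with one program, $\log\log\log\rho$ with two, and so on. Each further program adds exactly one logarithm. Optimizing the constellation and the relaxations gains only $o(1)$ over the linear scheme.

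## 4. PROOFS

Section 4.1 reduces the receiver to a white-noise model, and Section 4.2 bounds the rate in that model. Section 4.3 recalls the linear scheme. The last two subsections evaluate the bounds.

In Sections 4.1 and 4.2, the parameters $K,\delta,\rho$ are fixed. We write $a\lesssim b$ if $a\le e^{o(m)}b$, uniformly in all other variables. Put $B=m+n$. Decreasing $\varepsilon$ only weakens the requirements on the receiver, so we assume $\varepsilon\le B^{-3}$. Note that $\varepsilon^{-O(1)}\lesssim1$.

### 4.1. Comparison with a white-noise model

**Lemma 4.1.** *Suppose that the success probability of a $K$-round convex receiver is bounded away from zero along a sequence of $m$. For large $m$ in this sequence, there are numbers $\alpha_1,\dots,\alpha_K\ge0$, 1-Lipschitz maps $J_j(\,\cdot\,;o_1,\dots,o_{j-1})$ on $\mathbb C^n$, and a decoder based on $(o_1,\dots,o_K)$, with the following property. Let $g_1,\dots,g_K$ be standard and independent of each other and of $x_0$. Set*
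$$o_j=\alpha_jx_0+g_j,\qquad p_j=J_j(o_j;o_1,\dots,o_{j-1}),\qquad \omega_j=\alpha_jx_0-p_j.$$
*Then, with probability at least $e^{-o(m)}$, the decoder returns $x_0$ and*
$$\Big|\sum_jc_j\omega_j\Big|^2\le(m+1)|c|^2-m\Big|\sum_jc_j\alpha_j\Big|^2\quad\text{for all }c\in\mathbb C^K.\tag{10}$$

The proof uses a determinant estimate.

**Lemma 4.2.** *Let $A'$ have i.i.d. $\mathcal N_{\mathbb C}(0,1/m)$ entries, and let $A$ be any random matrix with $\operatorname{rank}(A-A')\le2K$. Fix a real symmetric matrix $0\preceq H\preceq I$ on $\mathbb R^{2n}$ and a number $0<\lambda\le\varepsilon^{-O(1)}$. Then the real determinant $\Delta=\det(I-H+\lambda A^*AH)$ is nonnegative, and*
$$\big\|\Delta\,\mathbb 1_{\|A\|\le B}\big\|_{L^K}\lesssim(\lambda e^{1/\lambda-1})^{2m}.\tag{11}$$

*Proof.* For a real subspace $F$, let $\mathrm{Gr}(A,F)$ be the real Gram determinant of the image under $A$ of an orthonormal basis of $F$. Expand $\Delta$ by columns in an eigenbasis of $H$. This writes $\Delta$ as a deterministic convex combination of terms $\lambda^k\mathrm{Gr}(A,F)$, where $k=\dim F$. It suffices to bound each term.

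First consider $A'$. The Gram determinant vanishes if $k>2m$, so let $k\le2m$. Put the skew form $\operatorname{Im}\langle\cdot,\cdot\rangle$ on $F$ in normal form. This gives an orthonormal basis $b_1,\dots,b_k$, split into consecutive blocks of size at most two, such that different blocks are orthogonal over $\mathbb C$. The images of different blocks under $A'$ are independent.

Let $d_i$ be the distance from $A'b_i$ to the real span of the images of the earlier blocks. Then $\mathrm{Gr}(A',F)\le\prod_id_i^2$. We may assume that these earlier images are linearly independent, since otherwise the determinant is zero. Given them, $2md_i^2$ is chi-square with at most $2m-i+2$ degrees of freedom.

A chi-square variable with $d$ degrees of freedom has $L^{2K}$ norm at most $d+2K-1$. Put $N=2m+2K$. Conditioning on successive blocks, and using Cauchy–Schwarz within each block, gives
$$\lambda^k\|\mathrm{Gr}(A',F)\|_{L^K}\le\Big(\frac\lambda{2m}\Big)^k\frac{N!}{(N-k)!}\le\Big(\frac\lambda{2m}\Big)^NN!\,e^{2m/\lambda}\lesssim(\lambda e^{1/\lambda-1})^{2m}.$$

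Now consider $A$. The real rank of $A-A'$ is at most $4K$. If $k>4K$, interlacing of singular values gives
$$\mathrm{Gr}(A,F)\le\|A\|^{8K}\sum_{F'}\mathrm{Gr}(A',F').$$
Here $F'$ runs over the at most $(2n)^{4K}$ subspaces obtained by deleting $4K$ vectors from a basis of $F$. The extra factors are $\lesssim1$. If $k\le4K$, the term itself is $\lesssim1$, and the right side of (11) is at least one. ∎

*Proof of Lemma 4.1.*

**Step 1: a particular solver.** Put $\nu=\exp(-\sqrt{m\log(1/\varepsilon)})$. This is $e^{-o(m)}$, and it is eventually smaller than each fixed power of $\varepsilon$. Draw independent standard vectors $z_j\in\mathbb C^m$ and $\xi_j\in\mathbb C^n$. Put $\bar f_j=f_j+\varepsilon^3|\cdot|^2/2$, and let $\tilde x_j$ minimize
$$\tfrac12|y+\varepsilon^2z_j-Ax|^2+\bar f_j(x)-\nu\operatorname{Re}\langle\xi_j,x\rangle.$$
With the residual $y_j=y+\varepsilon^2z_j-A\tilde x_j$, the optimality condition is
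$$\bar v_j:=A^*y_j+\nu\xi_j\in\partial\bar f_j(\tilde x_j).\tag{12}$$
The solver outputs $\tilde x_j$ and $v_j=\bar v_j-\varepsilon^3\tilde x_j$. Condition (5) holds when $\|A\|,|z_j|,|\xi_j|\le B$, which has probability $1-o(1)$. So this procedure agrees with an admissible solver with probability $1-o(1)$. The receiver's success probability under it is thus still bounded away from zero.

Let $X,V,Y,W$ be the matrices with columns $\tilde x_j,\ \bar v_j,\ y_j,\ x_0-\tilde x_j$. Let $Z$ have columns $z+\varepsilon^2z_j$, and put $\Sigma=\mathbf 1\mathbf 1^T+\varepsilon^4I_K$. Then
$$Y=M\bar W,\qquad M=\big[A,\ Z\Sigma^{-1/2}/\sqrt m\big],\qquad \bar W=\begin{bmatrix}W\\ \sqrt m\,\Sigma^{1/2}\end{bmatrix},$$
and $M$ has i.i.d. $\mathcal N_{\mathbb C}(0,1/m)$ entries. Define upper triangular matrices $\hat S,\hat D$ with positive diagonals by
$$Y^*Y=m\hat S^*\hat S,\qquad \bar W^*\bar W=m\hat D^*\hat D.$$

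**Step 2: these factors are well conditioned.** With probability $1-o(1)$ we have $\|M\|\le B$, and hence $|y_j|\le\varepsilon^{-2}$. Condition on $x_0,A,z$, on all $\xi_i$, and on $z_i$ for $i<j$. By (12),
$$\varepsilon^2z_j=y_j-y+A(\partial\bar f_j)^{-1}(A^*y_j+\nu\xi_j).$$
The map $(\partial\bar f_j)^{-1}$ is $\varepsilon^{-3}$-Lipschitz. So if $\|A\|\le B$, then $z_j$ is an $\varepsilon^{-6}$-Lipschitz function of $y_j$.

Consider the points of norm at most $\varepsilon^{-2}$ that lie within $\varepsilon^7$ of the complex span of $y_1,\dots,y_{j-1}$. They are covered by $\varepsilon^{-O(1)}$ balls of radius $2\varepsilon^7$. For $y_j$ to be such a point, $z_j$ must lie in one of as many balls of radius $2\varepsilon$. This has probability at most $\varepsilon^{-O(1)}(2\varepsilon)^{2m}\to0$.

We also have $\Sigma\succeq\varepsilon^4I$. Hence, with probability $1-o(1)$, the matrices $\hat S,\hat D$ and their inverses have norms at most $\varepsilon^{-O(1)}$. The set of such pairs has a $\nu$-net of size $e^{o(m)}$. So there is a deterministic pair $(S,D)$ in the net such that, with probability at least $e^{-o(m)}$, decoding succeeds and the following event occurs:
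$$\mathcal E=\{\|M\|\le B,\ \max_j|\xi_j|\le B,\ \|\hat S-S\|\le\nu,\ \|\hat D-D\|\le\nu\}.$$

**Step 3: a change of variables.** Define
$$P=XD^{-1},\qquad O=P+VS^{-1},\qquad \alpha=\mathbf 1^TD^{-1},\qquad\lambda_j=D_{jj}/S_{jj}.$$
Write $p_j,o_j$ for the columns of $P,O$. By triangularity,
$$\tilde x_j=D_{jj}p_j+x_j',\qquad \bar v_j=S_{jj}(o_j-p_j)+v_j',$$
where $x_j'$ and $v_j'$ depend only on earlier rounds. The relation $\bar v_j\in\partial\bar f_j(\tilde x_j)$ therefore says that $p_j=J_j(o_j)$, where $J_j$ is the proximal map of
$$p\mapsto\frac{\bar f_j(D_{jj}p+x_j')-D_{jj}\operatorname{Re}\langle v_j',p\rangle}{S_{jj}D_{jj}}.$$
By induction, $J_j$ is determined by $o_1,\dots,o_{j-1}$. All outputs, and hence the decision, are functions of $O$ alone. Each $J_j$ is 1-Lipschitz. Almost everywhere, its derivative $H_j$ is symmetric with $0\preceq H_j\preceq I$.

Fix $x_0$, $M$ and the earlier rounds. Then $\nu\xi_j=\bar v_j-A^*y_j$ is a Lipschitz function of $o_j$. Its Jacobian is $S_{jj}^{2n}\Delta_j$, where $\Delta_j=\det(I-H_j+\lambda_jA^*AH_j)$.

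Let $q_\nu$ be the density of $\nu[\xi_1,\dots,\xi_K]$. Apply the area formula in each round, and then average over $M$. Given $x_0$, the law of $O$ restricted to $\mathcal E$ has density at most
$$(\det S)^{2n}\,\mathbb E_M\Big[q_\nu(V-A^*Y)\,\mathbb 1_{\mathcal E}\prod_j\Delta_j\Big].\tag{13}$$
In this expression $V$, $\bar W$, $\hat D$ and the $H_j$ are fixed by $x_0$ and the point $O$, while $Y=M\bar W$ is random.

**Step 4: the density is dominated by a Gaussian.** We estimate (13) by three successive conditionings. Let $\Pi_Y$ and $\Pi_W$ project onto the orthogonal complements of the column spaces of $Y$ and $\bar W$. Put $\hat\Gamma=\hat S\hat D^{-1}$ and $\Gamma=SD^{-1}$, so that $\Gamma_{jj}=1/\lambda_j$.

*(i) Condition on $(Y,M^*Y)$.* This determines $M-\Pi_YM\Pi_W$ and leaves the remaining part Gaussian. Let $M''$ be an independent copy of $M$. Then
$$M'=M''+\Pi_Y(M-M'')\Pi_W$$
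conditionally has i.i.d. $\mathcal N_{\mathbb C}(0,1/m)$ entries, and $\operatorname{rank}(M-M')\le2K$. Hölder's inequality and Lemma 4.2 give
$$\mathbb E\Big[\mathbb 1_{\|M\|\le B}\prod_j\Delta_j\,\Big|\,Y,M^*Y\Big]\lesssim\prod_j(\lambda_je^{1/\lambda_j-1})^{2m}.\tag{14}$$

*(ii) Condition on $Y$.* The matrix $\bar W\hat D^{-1}$ has orthogonal columns of norm $\sqrt m$. Gaussian conditioning gives
$$M^*Y\hat S^{-1}-\bar W\hat D^{-1}=\bar W\hat D^{-1}(\hat\Gamma-I)^*+\Pi_WG,$$
where $G\in\mathbb C^{(n+K)\times K}$ is standard. The two terms on the right are orthogonal. The first $n$ rows of the left side form the matrix $G'=A^*Y\hat S^{-1}-W\hat D^{-1}$. Hence
$$|\Pi_WG|^2\ge|G'|^2-m|\hat\Gamma-I|^2.$$
The map $\Pi_WG\mapsto G'$ is an affine bijection between spaces of complex dimension $nK$. Its real Jacobian is
$$\det\big(I-W(\bar W^*\bar W)^{-1}W^*\big)^K=\big(\det\Sigma/\det\hat D^*\hat D\big)^K\gtrsim1.$$
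So the conditional density of $A^*Y$ at a point $V'$ is
$$\lesssim\pi^{-nK}(\det\hat S)^{-2n}\exp\big(-|V'\hat S^{-1}-W\hat D^{-1}|^2+m|\hat\Gamma-I|^2\big).$$
On $\mathcal E$, only points with $|V'-V|\le\nu B\sqrt K$ contribute. Replacing $V',\hat S,\hat D$ by $V,S,D$ changes the logarithm of the last bound by at most $\nu\varepsilon^{-O(1)}=o(1)$. Also, $VS^{-1}-WD^{-1}=O-x_0\alpha$. Since $q_\nu$ integrates to one, this step contributes a factor
$$\lesssim\pi^{-nK}(\det S)^{-2n}\exp\big(-|O-x_0\alpha|^2+m|\Gamma-I|^2\big).\tag{15}$$

*(iii) Average over $Y$.* The matrix $Y\hat D^{-1}$ is standard, and $\sqrt m\,\hat\Gamma$ is its triangular factor. By the Bartlett decomposition, the entries of $\hat\Gamma$ are independent. The variable $m\hat\Gamma_{jj}^2$ is Gamma with shape $m-j+1$, and $\sqrt m\,\hat\Gamma_{ij}$ is standard for $i<j$. Integrate this density over the region $\|\hat S-S\|\le\nu$, which has volume at most one, and use Stirling's formula. This gives
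$$\mathbb P(\|\hat S-S\|\le\nu)\lesssim e^{mK-m|\Gamma|^2}\prod_j\lambda_j^{-2m}.\tag{16}$$

We have $|\Gamma-I|^2+K-|\Gamma|^2=2\sum_j(1-1/\lambda_j)$. So when (14)–(16) are inserted in (13), the factors involving $\det S$, $\Gamma$ and $\lambda_j$ cancel. The density is therefore
$$\lesssim\pi^{-nK}e^{-|O-x_0\alpha|^2},$$
which is the density of the white-noise model.

**Step 5: conclusion.** The columns of $\Omega=WD^{-1}=x_0\alpha-P$ are the vectors $\omega_j$. When $\|\hat D-D\|\le\nu$,
$$\Omega^*\Omega=m(D^{-1})^*(\hat D^*\hat D-\Sigma)D^{-1}\preceq(m+1)I-m\alpha^*\alpha.$$
This is (10). By Steps 2 and 4, correct decoding and (10) hold together with probability at least $e^{-o(m)}$ in the white-noise model. Finally, multiply $o_j,p_j,\omega_j,\alpha_j$ by a unit complex number so that $\alpha_j\ge0$. This preserves all the stated properties. ∎

### 4.2. The rate in the white-noise model

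Inequality (10) controls $J_j$ only at signal amplitude $\alpha_j$. At a lower amplitude, we supply the missing part of the signal from the estimate itself.

**Lemma 4.3.** *Let $J$ be 1-Lipschitz, and let $0\le a\le\alpha$, $\theta\ge0$ and $h\in\mathbb C^n$. There is a $\theta$-Lipschitz map $F$ such that, for all $x$ and $g$,*
$$|x-F(ax+g)|\le|(1-\theta a)x-h+\theta\omega|,\qquad\text{where }\omega=\alpha x-J(\alpha x+g).$$

*Proof.* Put $d=\alpha-a$ and $\mu=1/(1+\theta d)$. Define $F(o)$ as the solution of
$$F=\mu\big(h+\theta J(o+dF)\big).$$
The right side is a contraction in $F$ with constant $\mu\theta d=1-\mu$. So $F$ is well defined and $\theta$-Lipschitz.

Take $o=ax+g$, and put $F_0=\mu(h+\theta J(\alpha x+g))$. Then $|F-F_0|\le(1-\mu)|F-x|$, and hence $|x-F|\le|x-F_0|/\mu$. Finally, $(x-F_0)/\mu=(1-\theta a)x-h+\theta\omega$. ∎

For $0\le r\le s\le t$ with $s>0$, put
$$Q(r,s,t)=\frac{r+\sqrt{(s-r)(t-r)}}{s}.$$

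**Proposition 4.4.** *Suppose that $\liminf m^{-1}\log|\mathcal C|\ge R$, and that the success probability of a $K$-round convex receiver does not tend to zero. Then there are numbers $0=s_0\le s_1\le\dots\le s_K\le1$, $b\in\mathbb R$ and $\sigma\ge0$, with $b^2+\sigma^2=1-s_1$, such that*
$$R\le\int_0^{s_K}\varphi(s)\,ds.\tag{17}$$
*Here $\varphi(s)$ is the smallest of the following quantities that applies:*

- *(a) $\rho/(1+\delta\rho s)$, for all $s$;*
- *(b) $1/s-Q(s_{j-1},s,s_j)^2$, for $s_{j-1}<s\le s_j$;*
- *(c) $\rho\sigma^2/\big(\sigma^2+(\sqrt{\rho s}-b)^2\big)$, for $s\le s_1$ with $\sqrt{\rho s}>b$.*

*Proof.* Apply Lemma 4.1 along a subsequence, and put $s_j=\sum_{i\le j}\alpha_i^2$. Taking $c=\alpha$ in (10) gives $s_K\le1+1/m$. Inequality (10) also gives $|\omega_1|^2\le m+1-ms_1$.

Split the range of $\operatorname{Re}\langle x_0,\omega_1\rangle$ into $O(m)$ unit intervals, and pass to a further subsequence. We may then assume that the $\alpha_j$ converge, and that there is an event $\mathcal A$ of probability at least $e^{-o(m)}$ on which decoding succeeds, (10) holds, and
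$$\operatorname{Re}\langle x_0,\omega_1\rangle=m\big(b\sqrt\rho+o(1)\big).$$
The numbers $s_j$ in the statement are the limits. By Cauchy–Schwarz, $b^2\le1-s_1$.

*Splitting the observations.* Fix an integer $N$. Realize $o_j=N^{-1/2}\sum_{l=1}^No_{jl}$, where $o_{jl}=\alpha_jx_0/\sqrt N+g_{jl}$ and the $g_{jl}$ are independent and standard. Reveal these pieces in order. After $l\ge1$ pieces of round $j$, their normalized sum is $ax_0+g'$, where $a=\alpha_j\sqrt{l/N}$ and $g'$ is standard. Put $s=s_{j-1}+a^2$.

Assume $\lim\alpha_j>0$, and fix $\zeta>0$. We claim that some estimator $\hat x_{jl}$, based on the revealed pieces, satisfies
$$|x_0-\hat x_{jl}|^2\le m(\varphi(s)+\zeta)\tag{18}$$
on $\mathcal A$, apart from an event of exponentially small probability.

For (a), combine the observations linearly into $sx_0+\sqrt s\,g$ with $g$ standard, and multiply by $\delta\rho/(1+\delta\rho s)$. The claim follows from Gaussian concentration and $|x_0|^2\le m\rho$.

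For (b), use Lemma 4.3 with $J=J_j$, $\theta=a/s$ and $h=\sum_{i<j}\alpha_ip_i/s$. On $\mathcal A$, inequality (10) gives
$$|x_0-F(ax_0+g_j)|^2\le\frac1{s^2}\Big|\sum_{i<j}\alpha_i\omega_i+a\omega_j\Big|^2\le\frac{m+1}s-mQ(s_{j-1},s,s_j)^2.$$
The available estimator is $F(ax_0+g')$. Condition on $x_0$ and the earlier rounds. The function $g\mapsto|x_0-F(ax_0+g)|$ is then fixed and $\theta$-Lipschitz, and both $g_j$ and $g'$ are standard. Its values at $g_j$ and $g'$ concentrate around the same mean. They differ by more than a fixed multiple of $\sqrt m$ only with exponentially small probability. This proves the claim for (b).

For (c), take $j=1$ and $h=0$. On $\mathcal A$,
$$\frac1m|(1-\theta a)x_0+\theta\omega_1|^2\le\big(\sqrt\rho-\theta(a\sqrt\rho-b)\big)^2+\theta^2\sigma^2+o(1).$$
Minimizing over $\theta\ge0$ gives the value in (c), and the same concentration argument applies. This proves (18).

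When $l=0$ or $\lim\alpha_j=0$, take $\hat x_{jl}=0$. Its squared error is at most $m\rho$.

*Change of measure.* Let $\mathbb Q$ be the law under which each $o_{j,l+1}$, given the earlier pieces, equals $\alpha_j\hat x_{jl}/\sqrt N$ plus standard noise. This law does not depend on the codeword. The law $\mathbb P_{x_0}$ of the pieces given $x_0$ satisfies
$$\log\frac{d\mathbb P_{x_0}}{d\mathbb Q}=\sum_{j=1}^K\sum_{l=0}^{N-1}\Big(\frac{\alpha_j^2}N|x_0-\hat x_{jl}|^2+\frac{2\alpha_j}{\sqrt N}\operatorname{Re}\langle x_0-\hat x_{jl},g_{j,l+1}\rangle\Big).$$
Each inner product is conditionally a centered Gaussian. Its variance is $O(m)$ whenever the corresponding error bound holds. So, with probability at least $e^{-o(m)}$, decoding succeeds and the log-likelihood ratio is at most $mU$. Here $U$ is a Riemann sum for (17), plus $O(\zeta+1/N)$.

The decision regions are disjoint, so
$$e^{-o(m)}\le\frac1{|\mathcal C|}\sum_{x\in\mathcal C}e^{mU}\,\mathbb Q(\text{the decision is }x)\le\frac{e^{mU}}{|\mathcal C|}.$$
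Thus $R\le U$. The function $\varphi$ is bounded and piecewise continuous. Letting $\zeta\to0$ and $N\to\infty$ proves (17). ∎

### 4.3. Successive cancellation

The next lemma is a form of the classical construction [4]. We use one result of Tse and Hanly [18]. Suppose that $(\beta+o(1))m$ inputs of variance $1/\kappa$ are sent over (1). Then the signal-to-interference-plus-noise ratio of the linear MMSE estimate of a given input tends in probability to $t/\kappa$, where $t\in(0,1]$ solves
$$\beta=(1/t-1)(\kappa+t).\tag{19}$$
The right side of (19) decreases in $t$, and the solution satisfies $t\ge1-\beta$.

**Lemma 4.5.** *Let $\kappa>0$ and $\beta_1\ge\dots\ge\beta_{K+1}=0$, with $\delta\beta_1\le1$ and $\beta_1\le\kappa\rho$. Let $\eta_j$ solve (19) for $\beta=\beta_j$. Then*
$$C_K\ge\sum_{j=1}^K(\beta_j-\beta_{j+1})\log(1+\eta_j/\kappa).$$

*Proof.* By continuity we may take both constraints to be strict. Use disjoint groups of $n_j\sim(\beta_j-\beta_{j+1})m$ antennas, omitting empty groups. Give each group an independent Gaussian codebook of variance $1/\kappa$.

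In round $j$, fix the decoded groups and the unused antennas, and penalize the other coordinates by $\kappa|\cdot|^2/2$. Take $\varepsilon=1/m$, and restrict the domain to the ball of radius $m$. With high probability this restriction is inactive. By strong convexity, every admissible output is then within $\varepsilon/\kappa$ of the linear MMSE estimate.

Suppose that the earlier groups have been cancelled correctly. Given $A$, the inputs and their estimates are jointly Gaussian with bounded covariance, so their norms and inner products concentrate. On group $j$, the squared cosine between the estimate and the input therefore tends to $\eta_j/(\kappa+\eta_j)$.

An independent codeword has squared cosine at least $u$ with probability $(1-u)^{n_j-1}$. So choosing the best-aligned codeword succeeds at any rate below $\log(1+\eta_j/\kappa)$ per antenna of the group. Take a union bound over the rounds, fix good codebooks, and discard the vanishing fraction of codewords that violate the power constraint. ∎

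### 4.4. Proofs of Theorem 3.1 and Corollary 3.2

**Three estimates.** Let $0<r\le t$, and put $u=t/r-1$. The substitution $s=r+a^2$ gives
$$\tilde L(r,t):=\int_r^t\big(Q(r,s,t)^2-1\big)ds=r\big[u\log(1+u)-2u+2\sqrt u\arctan\sqrt u\big].$$
We will use the bounds
$$\tilde L\ge\tfrac23L,\qquad \tilde L\ge t\log\tfrac tr-3(t-r),\qquad L\ge2(\sqrt t-\sqrt r)^2.\tag{20}$$

For the first, put $w=\sqrt u$. The derivative of $(\tilde L-\frac23L)/r$ in $u$ is
$$w^{-1}\big[\tfrac w3\log(1+w^2)-w+\arctan w\big].$$
The bracket vanishes at zero, and its derivative in $w$ is $\frac13[\log(1+u)-u/(1+u)]\ge0$.

For the second, drop the arctangent and use $r\log(t/r)\le t-r$. For the third, put $w=\sqrt{t/r}$. The difference of the two sides vanishes at $w=1$, and its derivative in $w$ is $4r(w\log w-w+1)\ge0$.

**The converse (6).** Take $R$ and the $s_j$ from Proposition 4.4. Put $t_j=\max(s_j,\eta)$ and $t_{K+1}=1$. Use bound (a) below $\eta$ and bound (b) above it. The function $Q(r,s,t)$ is nonincreasing in $r$, so we may raise a left endpoint to $\eta$. Comparison with (3) gives
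$$C-R\ge\sum_{j=1}^K\tilde L(t_{j-1},t_j)+L(t_K,1)\ge\tfrac23\Psi_{K+1}(\eta).$$
This proves (6) and the statement about the success probability. The third bound in (20) and Cauchy–Schwarz then give the lower bound in (8).

**The lower bound in (7).** Suppose $C-C_K\le\gamma\le1$. Some partition of $[\eta,1]$ into $K+1$ intervals has total $L$ at most $3\gamma/2$. Insert the point $t_*=(1+\sqrt\eta)^2/4$, which cannot increase the total. Let $K_0$ intervals lie below $t_*$ and $K_1$ above it, so that $K_0+K_1=K+2$.

By (20) and Cauchy–Schwarz, $(1-\sqrt\eta)^2/(2K_1)\le3\gamma/2$. Hence $K_1\ge(1-\sqrt\eta)^2/(3\gamma)$.

Every interval $[r,t]$ of the partition satisfies $t\log(t/r)\le5/2$. It follows that $\log(1/r)\le3/t$, and so $5/r\le e^{5/t}$. Since $5/t_*\le20$ and $\log^*20=3$, iteration gives $\log^*(1/\eta)\le K_0+3$. Adding the two estimates proves the lower bound.

**The upper bounds.** Let $\delta>0$ and $\kappa=1/(\delta\rho)$. Given a partition $\eta=t_0\le\dots\le t_K=1$, apply Lemma 4.5 with $\eta_j=t_{j-1}$. By (2), $\beta_1=1/\delta$. Summation by parts gives
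$$C-C_K\le\sum_{j=1}^K\int_{t_{j-1}}^{t_j}\Big[\frac1s-1-\Big(\frac1{t_j}-1\Big)\frac{\kappa+t_j}{\kappa+s}\Big]ds.\tag{21}$$

On an interval $[r,t]$, the integrand is at most $1/s-1/t$. Its integral is therefore at most $\frac12\log^2(t/r)$. A geometric partition now gives the upper bound in (8). For $\delta=0$, use only $m/\delta'$ antennas and let $\delta'\downarrow0$.

For (7), note that (2) implies $(1-\eta)\kappa\le\eta/\delta$. The integrand in (21) equals
$$\frac ts-1+\frac{(1-t)\kappa(1-s/t)}{s(\kappa+s)}\ \le\ \Big(\frac ts-1\Big)+\frac\eta\delta\cdot\frac{1-s/t}{s^2}.\tag{22}$$
Both terms on the right decrease when the partition is refined. We may thus choose a separate partition for each term and take their union. Fix an integer $N\ge1$, and put $h=(1-\sqrt\eta)/N$.

*Second term.* The inequality $w^2-1-2\log w\le2(w-1)^2$ holds for $w\ge1$. It shows that the integral of the second term over $[r,t]$ is at most $(2/\delta)(\sqrt{\eta/r}-\sqrt{\eta/t})^2$. Take $N$ intervals equally spaced in $\sqrt{\eta/s}$. The total is at most $2Nh^2/\delta$.

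*First term.* Take $N$ intervals equally spaced in $\sqrt s$. An interval with $\sqrt r\ge h$ has $L(r,t)\le(t-r)^2/(2r)\le9h^2/2$. Only the first interval $[\eta,t]$ can fail this condition, and in that case $t\le4h^2$.

If it fails, subdivide it at the points $te^{-\ell_i}$, where $\ell_0=\log(t/\eta)$ and $\ell_i=2\log\ell_{i-1}$. Stop as soon as $\ell_i\le16$. By induction $\ell_i\le4\log^{(i+1)}(1/\eta)$, so at most $\log^*(1/\eta)$ points are added. We have $L(r',t')\le t'\log(t'/r')$ and $\ell_i\le\ell_{i-1}/2$. The subdivided interval therefore contributes at most
$$t\Big(16+\sum_{i\ge1}\frac1{\ell_{i-1}}\Big)\le17t\le68h^2.$$

The union of the two partitions has at most $2N+\log^*(1/\eta)$ intervals. For it, (21) is at most $(68+2/\delta)(1-\sqrt\eta)^2/N$. Choosing the least $N$ that makes this at most $\gamma$ completes the proof of (7). ∎

### 4.5. Proof of Theorem 3.3

In this subsection, $o(1)$ refers to $\rho\to\infty$. Put $\ell_0=\log\rho$ and $\tau=\log^{(K)}\ell_0$. For $\ell_0\ge\ell_1\ge\dots\ge\ell_K\ge0$ and $t_j=e^{-\ell_j}$, define
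$$\Phi=\ell_K+\sum_{j=1}^Kt_j(\ell_{j-1}-\ell_j).$$
Equivalently, $\ell_0-\Phi=\sum_{j=1}^K(1-t_j)(\ell_{j-1}-\ell_j)$.

**Achievability.** Use Lemma 4.5 with $\kappa=1/\rho$ and $\beta_j=1-t_j$. Since $\eta_j\ge t_j$, summation by parts gives $C_K\ge\ell_0-\Phi$. Choose
$$\ell_j=\log\ell_{j-1}+\log\log\ell_{j-1}\quad(j<K),\qquad\ell_K=\log\ell_{K-1}.$$
In $\Phi$, the terms with $j<K$ tend to zero, the term with $j=K$ is at most one, and $\ell_K=\tau+o(1)$. Thus $C_K\ge\ell_0-\tau-1-o(1)$.

**Converse.** Let $R$ be achievable. We may assume $R\ge\ell_0-\tau-2$. Take the $s_j$ from Proposition 4.4, and put $t_j=\max(s_j,1/\rho)$ and $\ell_j=\log(1/t_j)$. Bound (b), the monotonicity of $Q$, and the second estimate in (20) give
$$\int_{t_{j-1}}^{t_j}\varphi\le(1-t_j)(\ell_{j-1}-\ell_j)+2(t_j-t_{j-1}).\tag{23}$$
By (a), the range $s\le1/\rho$ contributes at most one to (17). So $R\le\ell_0-\Phi+3$, and hence $\Phi\le\tau+5$.

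All terms of $\Phi$ are nonnegative. It follows that $\ell_K\le\tau+5$ and $\ell_{j-1}\le(\tau+6)e^{\ell_j}$, that is,
$$\ell_j\ge\log\ell_{j-1}-\log(\tau+6).$$
By induction, $\ell_j\ge(1-o(1))\log^{(j)}\ell_0$ for $j\le K$. In particular $s_K\to0$ and $\ell_{K-1}\ge(1-o(1))e^\tau$.

We also have $\ell_1\le\ell_0/2$ for large $\rho$. Otherwise the same induction, started at $\ell_1$, would give $\ell_K\ge(\frac12-o(1))e^\tau$, which contradicts $\ell_K\le\tau+5$. So $t_j=s_j$ for $j\ge1$, and $\Lambda:=\log(\rho s_1)=\ell_0-\ell_1\to\infty$.

We now sharpen the bound for the first round, using (c) together with $\varphi\le\rho$. Replacing $b$ by $|b|$ only increases this bound. The substitution $u=\sqrt{\rho s}$ gives
$$\int_0^{s_1}\varphi\le b^2+\sigma^2\log\Big(1+\frac{\rho s_1}{\sigma^2}\Big)+\pi|b|\sigma,$$
where the middle term is zero if $\sigma=0$. That term is at most $\sigma^2\Lambda+e^{-\Lambda}+1-\sigma^2$. Substituting $\sigma^2=1-s_1-b^2$ yields
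$$\int_0^{s_1}\varphi\le(1-s_1)\Lambda+s_1+e^{-\Lambda}+\pi|b|-(\Lambda-2)b^2\le(1-s_1)\Lambda+o(1).$$
The last step uses $\pi|b|-(\Lambda-2)b^2\le\pi^2/(4\Lambda-8)$.

Combine this with (23) for $j\ge2$. Since $s_K\to0$, we obtain $R\le\ell_0-\Phi+o(1)$.

Finally, $\ell+xe^{-\ell}\ge1+\log x$ for all real $\ell$ and all $x>0$. Therefore
$$\Phi\ge\ell_K+e^{-\ell_K}(\ell_{K-1}-\ell_K)\ge1+\log(\ell_{K-1}-\ell_K)\ge1+\tau-o(1).$$
All error terms are uniform in the code and the receiver. Hence $C_K\le\ell_0-\tau-1+o(1)$, which proves (9). ∎
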